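# Ergodic Means of Small Support for Semigroups of Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite averages of a nonexpansive semigroup, assumed to have a common fixed point, which move every point to an approximate common fixed point with relative error $\varepsilon$. The usual construction, by left regular means, needs exponentially many terms for $d$ commuting mappings. We prove that in Hilbert spaces one average with $O(\varepsilon^{-2}d\log(2d/\varepsilon)+\varepsilon^{-4})$ terms works for all commuting $d$-tuples at once. For $\varepsilon\le 1/3$ and $d\ge\varepsilon^{-2}$ this is optimal up to a logarithmic factor. In each uniformly convex Banach space, polynomially many terms in $d$ suffice for fixed $\varepsilon$. For $d$ elements of any left reversible semigroup acting in Hilbert space, amenable or not, the number of terms is bounded in terms of $d$ and $\varepsilon$ alone. For countable semigroups we deduce a strong convergence theorem under left reversibility and a nonlinear mean ergodic theorem under two-sided reversibility.

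## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $S$ be a semigroup. A family $\varphi=\{T_t:t\in S\}$ of nonexpansive self-mappings of $C$ with $T_{st}=T_sT_t$ is called a nonexpansive semigroup. We always assume that the set $\operatorname{Fix}(\varphi)$ of its common fixed points is nonempty.

For a single mapping, Baillon [1] proved that the averages

$$\frac1n\sum_{k=0}^{n-1}T^kx \tag{1.1}$$

converge weakly to a fixed point. Takahashi [2] and Rodé [3] extended the theory to amenable semigroups, replacing (1.1) by the average $T_\mu x$ of an orbit with respect to an invariant or nearly invariant mean $\mu$. See [4, 5] for Banach spaces.

Piri and Vaezi [6] used such averages, with $C=H$, in the iteration

$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nF)T_{\mu_n}x_n, \tag{1.2}$$

where $f$ is a contraction and $F$ is strongly accretive and strictly pseudocontractive. They obtained strong convergence assuming of the step sizes only that $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Their means are left regular, that is, asymptotically invariant in norm under left translations. Together with results of Bruck [7], this hypothesis serves to prove one estimate: for bounded $D\subset C$,

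$$\lim_{n\to\infty}\sup_{x\in D}\|T_tT_{\mu_n}x-T_{\mu_n}x\|=0,\qquad t\in S. \tag{1.3}$$

Left regularity is expensive. On the free commutative semigroup with $d$ generators, a mean that is invariant up to $\varepsilon$ has at least $(2/\varepsilon)^d$ atoms. On amenable semigroups with two generators there is no uniform bound on the number of atoms (Lemma 2.5). It is therefore natural to ask how large a mean must be for (1.3) itself.

A *finite mean* is a finitely supported probability measure $\mu$ on $S$. Its *size* is the number of its atoms, and $T_\mu x=\sum_s\mu(s)T_sx$. For a finite set $E\subset S$, we call $\mu$ *$(E,\varepsilon)$-ergodic* if

$$\|T_tT_\mu x-T_\mu x\|\le\varepsilon\|x-p\|,\qquad t\in E,\quad x\in C,\quad p\in\operatorname{Fix}(\varphi), \tag{1.4}$$

for every $H$, $C$ and $\varphi$. Thus the mean is chosen before the mappings and the point. Let $N(E,\varepsilon)$ be the least size of such a mean.

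Put $\mathbb N=\{0,1,2,\dots\}$. Commuting mappings $T_1,\dots,T_d$ correspond to $S=\mathbb N^d$, for which we always take $T_s=T_1^{s_1}\cdots T_d^{s_d}$. Write $E_d=\{e_1,\dots,e_d\}$ and $E_{d,n}=\{0,\dots,n\}^d$. In this paper we prove the following, where $c_1,c_2,c_3$ are positive absolute constants.

(a) For $d\ge3$ and $0<\varepsilon\le1/3$,

$$\frac{d}{20\varepsilon^2}\le N(E_d,\varepsilon)\le c_1\left(\frac{d\log(2d/\varepsilon)}{\varepsilon^2}+\frac1{\varepsilon^4}\right). \tag{1.5}$$

If moreover $d\ge\varepsilon^{-2}$, then for all $n\ge1$,

$$c_2\,\frac{d\log(nd)}{\varepsilon^2\log(1/\varepsilon)}\le N(E_{d,n},\varepsilon)\le c_3\,\frac{d\log(nd)}{\varepsilon^2}. \tag{1.6}$$

(b) In every uniformly convex Banach space, the analogue of $N(E_d,\varepsilon)$ grows at most polynomially in $d$, with an exponent independent of $\varepsilon$. In $\ell^1$ it is at least $(2/\varepsilon)^d$.

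(c) If $E$ consists of $d$ elements of a left reversible semigroup, then $N(E,\varepsilon)\le(d+1)^{\lceil4d/\varepsilon^2\rceil}$. In particular, (1.3) does not require amenability.

The closest earlier results that we know are linear. The mean ergodic theorem of Alaoglu and Birkhoff [8] needs no amenability. Alon and Roichman [9] showed that logarithmically many random elements of a finite group average all its unitary representations, and (a) is a nonlinear counterpart of their theorem in the commutative case. However, sampling from a left regular mean can fail completely for nonexpansive mappings (Example 2.6). Even for three commuting linear contractions, von Neumann's inequality is unavailable [10]. We average instead along independent random walks with a large drift.

The proof of (b) uses the derandomized products of [11, 12]. Concerning (c), fixed points of left reversible semigroups were obtained by Lim [13], and ergodic retractions for reversible semigroups were studied by Lau and Takahashi [14]. The means in (c) are explicit and do not depend on the action. Quantitative results of another kind, on the metastability of (1.1), can be found in [15].

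## 2. Preliminaries

A semigroup $S$ is *left reversible* if $sS\cap tS\ne\emptyset$ for all $s,t\in S$, and *right reversible* if always $Ss\cap St\neq\emptyset$. If the space of all bounded functions on $S$ has a left invariant mean, then $S$ is left reversible, because every right ideal has mean one.

We order $\mathbb N^d$ coordinatewise. For a Banach space $X$, we define $N_X(E,\varepsilon)$ by requiring (1.4) for all nonexpansive semigroups on closed convex subsets of $X$. In proving (1.4) we may translate and rescale so that $p=0$ and $\|x\|=1$.

All random vectors below take finitely many values. In a Hilbert space, put $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$. Then

$$\mathbb E\|y-Z\|^2=\|y-\mathbb EZ\|^2+\operatorname{Var}Z,\qquad y\in H. \tag{2.1}$$

**Lemma 2.1** (see [16]). *If $T:C\to H$ is nonexpansive and $Z$ is a random vector in $C$, then*

$$\|T(\mathbb EZ)-\mathbb E\,TZ\|^2\le\operatorname{Var}Z-\operatorname{Var}TZ .$$

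*Proof.* Apply (2.1) to $TZ$ and $y=T(\mathbb EZ)$. The left side of (2.1) is then at most $\operatorname{Var}Z$. □

The next lemma is an averaged form of an inequality of Bruck.

**Lemma 2.2.** *Let $X$ be uniformly convex and $\eta>0$. There is $M=M(X,\eta)$ with the following property. If $T$ is nonexpansive on a convex set $C\subset X$, $Z$ is a random vector in $C$ with $\|Z\|,\|TZ\|\le1$, and $Z'$ is an independent copy of $Z$, then*

$$\|T(\mathbb EZ)-\mathbb E\,TZ\|\le\eta+M\,\mathbb E\big(\|Z-Z'\|-\|TZ-TZ'\|\big).$$

*Proof.* By [7, Theorem 2.1] there is $b=b(X,\eta)>0$ such that, for any $z_1,\dots,z_l\in C$ of norm at most one,

$$\max_{i,j}\big(\|z_i-z_j\|-\|Tz_i-Tz_j\|\big)\le b\quad\Longrightarrow\quad\Big\|T\Big(\frac1l\sum z_i\Big)-\frac1l\sum Tz_i\Big\|\le\frac\eta3 .$$

The last norm is in any case at most $2$.

The space $X$ has type greater than one [17]. Hence there is $l=l(X,\eta)$ such that the average of $l$ independent copies of any random vector in the unit ball is within $\eta/3$ of its expectation in mean.

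Take for $z_1,\dots,z_l$ independent copies of $Z$, and use this fact for $Z$ and for $TZ$. By Markov's inequality, the hypothesis of the implication above fails with probability at most $l^2b^{-1}\mathbb E(\|Z-Z'\|-\|TZ-TZ'\|)$. So $M=2l^2/b$ works. □

**Lemma 2.3** (see [18] and [19, Section 4]). *For every uniformly convex space $X$ there are a constant $A$ and regular graphs of a fixed degree, with vertex sets $V_l$ satisfying $|V_l|\to\infty$ and $|V_{l+1}|\le A|V_l|$, such that*

$$\mathbb E_{a,b}\|g(a)-g(b)\|^2\le A\,\mathbb E_{a\sim b}\|g(a)-g(b)\|^2\qquad\text{for all }g:V_l\to X. \tag{2.2}$$

*The first average is over all pairs of vertices and the second over oriented edges.*

For a finitely supported real function $c$ on $\mathbb N^d$, let $\|c\|_{X,r}$ be the norm of the operator $g\mapsto\sum_sc(s)g(\cdot+s)$ on $\ell^r(\mathbb Z^d;X)$. This norm is submultiplicative under convolution and is at most $\|c\|_1$. The following construction is the one of [11, 12], carried out with the graphs of Lemma 2.3.

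**Lemma 2.4.** *Let $X$ be uniformly convex and $0<\eta<1$. There is $D=D(X,\eta)\ge1$ such that, for all $d$ and all finite means $\mu,\nu$ on $\mathbb N^d$ of size at most $N$, some finite mean $\rho$ of size at most $DN$ satisfies $\|\rho-\mu*\nu\|_{X,2}\le\eta$.*

*Proof.* By summation, (2.2) also holds for functions with values in $Y=\ell^2(\mathbb Z^d;X)$. All $L^2$ spaces with values in $Y$ are uniformly convex, with a common modulus depending only on $X$ [20].

Let $g:V_l\to Y$ have mean zero and $L^2$ norm one. By Jensen's inequality and (2.2), the functions $g(a)$ and $g(b)$ of an oriented edge $(a,b)$ are unit vectors at distance at least $A^{-1/2}$. Their midpoint therefore has norm at most a constant smaller than one. Thus the lazy random walk operator is a strict contraction on functions of mean zero, uniformly in $l$ and $d$. A fixed power $\Gamma$ of it satisfies

$$\|\Gamma g-\mathbb Eg\|\le(\eta/3)\|g\|$$

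for all $g$. The number of nonzero entries in each row of $\Gamma$ is bounded in terms of $X$ and $\eta$.

Take the first $V=V_l$ with $|V|\ge3N/\eta$. Then $|V|/N$ is bounded in terms of $X$ and $\eta$. By rounding weights, choose maps $s,t:V\to\mathbb N^d$ whose distributions $\mu',\nu'$ are within $\eta/3$ of $\mu,\nu$ in $\ell^1$. Let $\rho$ be the law of $s(a)+t(b)$, where $a$ is uniform and $b$ has conditional law $\Gamma(a,\cdot)$. Its size is as required.

For $y\in Y$ put $g(b)=y(\cdot+t(b))$. The operator of $\rho-\mu'*\nu'$ sends $y$ to an average of translates of the vectors $(\Gamma g-\mathbb Eg)(a)$. Hence $\|\rho-\mu'*\nu'\|_{X,2}\le\eta/3$, and the lemma follows. □

We next record the cost of left regularity. Both arguments are standard.

**Lemma 2.5.** (i) *If $\mu$ is a finite mean on $\mathbb N^d$ and $\|\delta_{e_i}*\mu-\mu\|_1\le\varepsilon$ for all $i$, then its size is at least $(2/\varepsilon)^d$. Consequently $N_{\ell^1}(E_d,\varepsilon)\ge(2/\varepsilon)^d$.*

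(ii) *For every $N$ there is a finite group with generators $t_1,t_2$ on which every mean of size at most $N$ satisfies $\max_i\|\delta_{t_i}*\mu-\mu\|_1\ge1$.*

*Proof.* (i) On each line parallel to $e_i$, the variation of $\mu$ is at least twice its maximum. These maxima therefore sum to at most $\varepsilon/2$. By Jensen's inequality, the entropy of the $i$th coordinate given all the others is at least $\log(2/\varepsilon)$. By the chain rule, the entropy of $\mu$ is at least $d\log(2/\varepsilon)$. For the last assertion, apply (1.4) to the shifts on $\ell^1(\mathbb N^d)$ with $x=\delta_0$ and $p=0$.

(ii) Take a finite quotient of the free group on $t_1,t_2$ in which no nonempty reduced word of length at most $N$ is trivial. A set $\Phi$ of at most $N$ elements spans a forest in the Cayley graph, so $\sum_i|t_i\Phi\,\triangle\,\Phi|\ge2|\Phi|$. Integrate this over the level sets of $\mu$. □

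**Example 2.6.** *A mean supported on an antichain $A\subset\mathbb N^d\setminus\{0\}$ is not $(E_d,\varepsilon)$-ergodic for any $\varepsilon<1$.*

Let $\Omega$ be the set of points strictly below some point of $A$. It is disjoint from $A$. On $H=\ell^2(\Omega\cup\{*\})$ define, for $t\ne0$,

$$(T_tg)(s)=g(s-t)\quad(s\in\Omega),\qquad (T_tg)(*)=\Big(\sum_{a\in A}g(a-t)^2\Big)^{1/2},$$

where terms with argument outside $\mathbb N^d$ are zero. This is a nonexpansive semigroup fixing $0$. For $a\in A$ we have $T_a\delta_0=\delta_*$, while $T_i\delta_*=0$. So (1.4) fails.

Now $N\ge 2$ independent uniform points of $E_{d,n}$ are pairwise incomparable with probability at least $1-N^2(3/4)^d$. Thus independent sampling from a cube needs exponentially many points.

## 3. Ergodic Theorems

We begin with the principal result.

**Theorem 3.1.** *There is an absolute constant $c_1$ such that, for all $d,n\ge1$ and $0<\varepsilon\le1$,*

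$$N(E_{d,n},\varepsilon)\le c_1\left(\frac{d\log(2nd/\varepsilon)}{\varepsilon^2}+\frac1{\varepsilon^4}\right).$$

*Proof.* Put

$$K=\lceil1600/\varepsilon^2\rceil,\qquad q=2nd,\qquad R=Kq+n,\qquad L=2dKR,$$

$$m=\lceil960(K\log25+d\log L+1)\rceil,\qquad h=(L,\dots,L).$$

Let $v$ be the difference of two independent uniform points of $\{0,\dots,q-1\}^d$. Take independent copies $v_{k,b}$ of $v$, for $1\le k\le K$ and $1\le b\le m$, and set

$$w_{0,b}=0,\qquad w_{k,b}=v_{1,b}+\dots+v_{k,b}.$$

We shall prove that, with probability at least $1-e^{-1}$, the mean

$$\mu=\frac1{Km}\sum_{b=1}^m\sum_{k=1}^K\delta_{(k+2)h+w_{k,b}} \tag{3.1}$$

is $(E_{d,n},\varepsilon)$-ergodic. Its size is at most $Km$, which obeys the stated bound.

*Step 1. Two Fourier estimates.* Let $\Theta=(L^{-1}\mathbb Z)^d\cap(-\frac12,\frac12]^d$ and $\chi_\theta(s)=\exp(2\pi\mathrm i\,\theta\cdot s)$. For $\theta\in\Theta$ put

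$$a_k=\frac1m\sum_{b=1}^m\chi_\theta(w_{k,b}),\qquad\|a\|^2=\sum_{k=0}^K|a_k|^2,\qquad\|\Delta a\|^2=\sum_{k=1}^K|a_k-a_{k-1}|^2 .$$

We claim that, with probability at least $1-e^{-1}$,

$$\|a\|\,\|\Delta a\|\le6,\qquad|\chi_\theta(u)-1|\,\|a\|\le11\qquad\text{for all }\theta\in\Theta,\ u\in E_{d,n}. \tag{3.2}$$

Both inequalities are trivial for $\theta=0$. Fix $\theta\ne0$, let $|\theta|$ be its Euclidean norm, and put

$$\phi=\mathbb E\chi_\theta(v)=\prod_{i=1}^d\Big(\frac{\sin\pi q\theta_i}{q\sin\pi\theta_i}\Big)^2,\qquad\tau=1-\phi,\qquad\sigma=\min(1,q|\theta|).$$

If $|\theta_i|\le1/(2q)$, the $i$th factor equals

$$\mathbb E\cos(2\pi\theta_iv_i)\le1-8\theta_i^2\,\frac{q^2-1}{6}\le1-q^2\theta_i^2 .$$

Otherwise it is at most $1/2$, since $q\sin(\pi/2q)\ge\sqrt2$. Hence $0\le\phi\le\exp(-\sigma^2/2)$, and so

$$\tau\ge\sigma^2/3. \tag{3.3}$$

We use the bounded differences inequality [21] in the following form. If changing the $i$th of several independent variables changes a real function $G$ by at most $b_i$, then $\mathbb E\exp(G-\mathbb EG)\le\exp(\frac18\sum b_i^2)$.

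Let $z\in\mathbb C$ and $G=\operatorname{Re}(z\chi_\theta(v))$. We may take $b_i=4\pi q|\theta_i||z|$, or regard $v$ as a single variable and take $b_1=2|z|$. Therefore

$$\mathbb E\exp\operatorname{Re}\big(z(\chi_\theta(v)-\phi)\big)\le\exp(2\pi^2\sigma^2|z|^2)\le\exp(60\tau|z|^2). \tag{3.4}$$

Write

$$\xi_k=a_k-\phi a_{k-1}=\frac1m\sum_{b=1}^m\chi_\theta(w_{k-1,b})\big(\chi_\theta(v_{k,b})-\phi\big).$$

Let $(z_k)$ be a unit vector in $\mathbb C^K$ and $t>0$. Successive conditioning in (3.4) gives

$$\mathbb E\exp\Big(t\operatorname{Re}\sum_kz_k\xi_k\Big)\le\exp(60\tau t^2/m).$$

Optimizing $t$ in Markov's inequality, we find that $\operatorname{Re}\sum_kz_k\xi_k>\sqrt\tau/2$ has probability at most $e^{-m/960}$.

The unit sphere of $\mathbb C^K$ has a $\frac12$-net of at most $25^K$ points, and $\|\xi\|$ is at most twice the maximum of $\operatorname{Re}\sum z_k\xi_k$ over this net. Thus, outside an event of probability at most $L^d\,25^Ke^{-m/960}\le e^{-1}$, we have $\|\xi\|\le\sqrt\tau$ for all nonzero $\theta\in\Theta$.

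Assume this. We have

$$a_k=\phi^k+\sum_{l=1}^k\phi^{k-l}\xi_l,\qquad a_k-a_{k-1}=\xi_k-\tau a_{k-1}.$$

Young's convolution inequality yields

$$\|a\|\le(1-\phi^2)^{-1/2}+\|\xi\|/\tau\le2/\sqrt\tau,\qquad\|\Delta a\|\le3\sqrt\tau .$$

For $u\in E_{d,n}$ we have $|u|\le q/2$, so $|\chi_\theta(u)-1|\le\pi\sigma\le\pi\sqrt{3\tau}$ by (3.3). This proves (3.2).

From now on we fix points $w_{k,b}$ satisfying (3.2). The rest of the argument applies to every nonexpansive semigroup.

*Step 2. Estimates on average over translates.* Let $p=0$, $\|x\|\le1$ and $x_s=T_sx$, so that $\|x_s\|\le1$. For $j\in\mathbb N^d$ define

$$Z_j=x_{j+kh+w_{k,b}},\qquad y_j=\mathbb EZ_j,\qquad V(j)=\operatorname{Var}Z_j .$$

Here and below $\mathbb E$ refers to a uniform choice of $(k,b)$ with $1\le k\le K$ and $1\le b\le m$. The subscripts belong to $\mathbb N^d$ because $L\ge q$. Note that $T_\mu x=y_{2h}$.

Let $Q=\{0,\dots,L-1\}^d$. We claim that, for $u\in E_{d,n}$,

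$$\frac1{|Q|}\sum_{j\in Q}\|y_{j+u}-y_j\|^2\le\frac{246}K,\qquad\frac1{|Q|}\sum_{j\in Q}\big(V(j)-V(j+h)\big)\le\frac{31}K. \tag{3.5}$$

The proof is a transference argument in the manner of Calderón [22]. For $1\le k\le K+1$, let $G_k$ be the $L\mathbb Z^d$-periodic function with $G_k(j)=x_{kh+j}$ for $j\in Q$. Let $P(j)$ and $U(j)$ be the expectation and the variance of $G_k(j+w_{k,b})$. Let $P'(j)$ and $U'(j)$ be those of $G_{k+1}(j+w_{k,b})$. If every coordinate of $j$ lies in $[R,L-R)$, then

$$y_j=P(j),\quad y_{j+u}=P(j+u),\quad V(j)=U(j),\quad V(j+h)=U'(j). \tag{3.6}$$

The remaining points form a proportion at most $2dR/L=1/K$ of $Q$.

Give periodic functions the normalized $L^2(Q)$ norm, and take Fourier coefficients in the complexification of $H$. Then

$$\widehat P=\frac1K\sum_{k=1}^Ka_k\widehat G_k,\qquad\widehat{P'}=\frac1K\sum_{k=1}^Ka_k\widehat G_{k+1}.$$

Put $W(\theta)=\sum_{k=1}^{K+1}\|\widehat G_k(\theta)\|^2$. By Parseval's identity, $\sum_\theta W(\theta)\le2K$. The Cauchy–Schwarz inequality and (3.2) give

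$$\|P(\cdot+u)-P\|^2\le\frac1{K^2}\sum_\theta|\chi_\theta(u)-1|^2\|a\|^2W(\theta)\le\frac{242}K .$$

The points where (3.6) may fail contribute at most $4/K$. This proves the first part of (3.5).

For the second part, write $P'-P=J+B$, where

$$\widehat J=\frac1K\sum_{k=2}^K(a_{k-1}-a_k)\widehat G_k,\qquad\widehat B=\frac1K\big(a_K\widehat G_{K+1}-a_1\widehat G_1\big).$$

We have $\|B\|\le2/K$ and $\|P+P'\|\le2$. Moreover, by (3.2),

$$|\langle J,P+P'\rangle|\le\frac2{K^2}\sum_\theta\|\Delta a\|\,\|a\|\,W(\theta)\le\frac{24}K .$$

Hence $\|P'\|^2-\|P\|^2\le28/K$. Since translations preserve the norms of periodic functions,

$$\frac1{|Q|}\sum_{j\in Q}\big(U(j)-U'(j)\big)=\frac{\|G_1\|^2-\|G_{K+1}\|^2}K+\|P'\|^2-\|P\|^2\le\frac{29}K .$$

All the variances lie in $[0,1]$, so the points where (3.6) may fail contribute at most $2/K$. This completes the proof of (3.5).

*Step 3. Passage to one translate.* Since $Z_{j+t}=T_tZ_j$, Lemma 2.1 gives

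$$\|T_ty_j-y_{j+t}\|^2\le V(j)-V(j+t),\qquad j,t\in\mathbb N^d. \tag{3.7}$$

In particular, $V$ is nonincreasing. If $l\ge j$, then $T_{l-j}$ is nonexpansive and commutes with $T_u$. Therefore

$$\|T_uy_l-y_l\|\le2\|y_l-T_{l-j}y_j\|+\|T_uy_j-y_{j+u}\|+\|y_{j+u}-y_j\|. \tag{3.8}$$

Take $l=2h$, $j\in Q$ and $u\in E_{d,n}$. Then $j+u\le2h\le j+2h$, so (3.7) and (3.8) imply

$$\|T_uT_\mu x-T_\mu x\|\le3\sqrt{V(j)-V(j+2h)}+\|y_{j+u}-y_j\| .$$

The second part of (3.5), applied to $x$ and to $T_hx$, shows that $V(j)-V(j+2h)$ has average at most $62/K$ over $Q$. Averaging the last inequality over $Q$, we obtain

$$\|T_uT_\mu x-T_\mu x\|\le\frac{3\sqrt{62}+\sqrt{246}}{\sqrt K}\le\frac{40}{\sqrt K}\le\varepsilon .\qquad\square$$

The exponents in (3.1) are polynomially bounded. Thus $T_\mu x$ is computed with a number of evaluations of $T_1,\dots,T_d$ that is polynomial in $d$, $n$ and $1/\varepsilon$.

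The next theorem, together with Theorem 3.1, gives (1.5) and (1.6). It uses the moment method familiar from abelian Cayley graphs; compare [9].

**Theorem 3.2.** *Let $0<\varepsilon\le1/3$.*

(i) *If $d\ge3$, then $N(E_d,\varepsilon)\ge d/(20\varepsilon^2)$.*

(ii) *If $d\ge\varepsilon^{-2}$ and $n\ge1$, then $N(E_{d,n},\varepsilon)\ge d\log(nd)/\big(112\,\varepsilon^2\log(1/\varepsilon)\big)$.*

*Proof.* Let $\mu$ be $(E,\varepsilon)$-ergodic and of size $N$. For $\theta\in[-\frac12,\frac12]^d$ put $\widehat\mu(\theta)=\sum_s\mu(s)\chi_\theta(s)$. Applying (1.4) to the plane rotations $T_sz=\chi_\theta(s)z$, we get

$$|\chi_\theta(u)-1|\,|\widehat\mu(\theta)|\le\varepsilon,\qquad u\in E. \tag{3.9}$$

For $k\ge1$, the convolution power $\mu^{*k}$ has at most $\binom{N+k-1}k$ atoms. Hence

$$\int|\widehat\mu|^{2k}\,d\theta=\|\mu^{*k}\|_2^2\ge\Big(\frac k{e(N+k)}\Big)^k. \tag{3.10}$$

(i) By (3.9), $|\widehat\mu(\theta)|\le\varepsilon/(4\|\theta\|_\infty)$. Take $k=\lfloor d/3\rfloor\ge d/5$. Then

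$$\int|\widehat\mu|^{2k}\,d\theta\le\Big(\frac\varepsilon2\Big)^{2k}\frac d{d-2k}\le\varepsilon^{2k}.$$

By (3.10), $N\ge k(\varepsilon^{-2}/e-1)\ge k/(4\varepsilon^2)$.

(ii) By (3.9), $|\widehat\mu(\theta)|\le\varepsilon$ unless $\theta\cdot u$ is at distance less than $1/6$ from $\mathbb Z$ for every $u\in E_{d,n}$. In the latter case each $|\theta_i|<1/6$. Moving from $0$ to $u$ by unit steps then shows that $|\theta\cdot u|<1/6$ for all $u\in E_{d,n}$. Treating the positive and the negative coordinates separately, we get $\|\theta\|_1<1/(3n)$. This set has volume $(2/3n)^d/d!\le(2/nd)^d$.

Take

$$k=\left\lfloor\frac{d\log(nd/2)}{2\log(1/\varepsilon)}\right\rfloor.$$

Since $d\ge\varepsilon^{-2}\ge9$, we have $k\ge1$ and $k\ge d\log(nd)/(8\log(1/\varepsilon))$. The integral in (3.10) is at most $2\varepsilon^{2k}\le(2\varepsilon^2)^k$. Thus $N\ge k(\varepsilon^{-2}/(2e)-1)\ge k/(14\varepsilon^2)$. □

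We now turn to Banach spaces.

**Theorem 3.3.** *Let $X$ be a uniformly convex Banach space. There is $\beta=\beta(X)$ such that, for every $0<\varepsilon\le1$,*

$$N_X(E_d,\varepsilon)\le c(X,\varepsilon)\,d^{\beta},\qquad d\ge1 .$$

*If $X=L^r$ with $1<r<\infty$, then $d^\beta$ may be replaced by $d\log(2d)$.*

*Proof.* With the constants of Lemma 2.2, put

$$M_0=M(X,\varepsilon/2),\qquad\eta=\frac\varepsilon{24M_0+12},\qquad M=M(X,\eta),\qquad K=\lceil6M/\eta\rceil .$$

None of these depends on $d$. Write $\partial_i=\delta_{e_i}-\delta_0$.

*Step 1. Reduction to a linear problem.* Suppose that a finite mean $\rho$ satisfies, for some $1\le r<\infty$,

$$\|\partial_i*\rho\|_{X,r}\le\eta,\qquad1\le i\le d. \tag{3.11}$$

We show that $N_X(E_d,\varepsilon)$ is at most $K$ times the size of $\rho$.

Let $R$ be an integer exceeding all coordinates of the atoms of $\rho$. Put $L=2dR$, $h=(L,\dots,L)$, $Q=\{0,\dots,L-1\}^d$ and

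$$\mu=\frac1K\sum_{k=1}^K\delta_{kh}*\rho .$$

Let $p=0$ and $\|x\|\le1$. Put $Z_j=T_{j+s}x$, where $s$ has law $\rho$, and set $y_j=\mathbb EZ_j$ and $V(j)=\mathbb E\|Z_j-Z_j'\|$. The function $V$ is nonincreasing and takes values in $[0,2]$.

Fix $i$ and $0\le k<K$. Apply (3.11) to the function equal to $T_jx$ for $j\in kh+\{0,\dots,L+R-1\}^d$ and to zero elsewhere. Since $(1+R/L)^{d/r}\le2$, there is $j\in kh+Q$ with $\|y_{j+e_i}-y_j\|\le2\eta$.

Inequality (3.8) holds in any normed space. We use it with $u=e_i$ and $l=(k+1)h\ge j+e_i$. By Lemma 2.2,

$$\|T_iy_{(k+1)h}-y_{(k+1)h}\|\le5\eta+3M\big(V(kh)-V((k+1)h)\big).$$

Let $Y=y_{kh}$, with $k$ uniform in $\{1,\dots,K\}$. Summing the last inequality gives

$$\mathbb E\|T_iY-Y\|\le5\eta+6M/K\le6\eta.$$

Now $\mathbb EY=T_\mu x$, and

$$\|Y-Y'\|-\|T_iY-T_iY'\|\le\|T_iY-Y\|+\|T_iY'-Y'\|.$$

Another application of Lemma 2.2 yields

$$\|T_iT_\mu x-T_\mu x\|\le\varepsilon/2+(2M_0+1)\,6\eta=\varepsilon .$$

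*Step 2. Construction of $\rho$.* In this step products denote convolutions and $\|\cdot\|=\|\cdot\|_{X,2}$. Put $n=\lceil32d/\eta\rceil$, and let $\kappa_i$ be uniform on $\{0,e_i,\dots,(n-1)e_i\}$. Then $\|\partial_i\kappa_i\|\le2/n$. Let $D=D(X,1/10)$ be as in Lemma 2.4.

We claim that, for every nonempty set $I$ of at most $2^l$ indices, there is a finite mean $\rho_I$ of size at most $nD^{2l}$ such that, for each $i\in I$,

$$\rho_I=\kappa_ib+g,\qquad\|b\|\le2^l,\qquad\|g\|\le1/4, \tag{3.12}$$

with finitely supported functions $b,g$ depending on $i$.

For $l=0$ take $\rho_{\{i\}}=\kappa_i$. To pass from $l$ to $l+1$, write $I=I'\cup I''$ with nonempty sets of at most $2^l$ indices each. By Lemma 2.4, choose a mean $\nu$ within $1/10$ of $\rho_{I'}\rho_{I''}$, and then a mean $\rho_I$ within $1/10$ of $\nu^2$. The size of $\rho_I$ is at most $nD^{2l+2}$.

For $i\in I$, the induction hypothesis gives $\nu=\kappa_ib+g$ with $\|b\|\le2^l$ and $\|g\|\le0.35$. Therefore

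$$\nu^2=\kappa_ib(\nu+g)+g^2 .$$

Since $\|\nu+g\|\le2$ and $0.35^2+0.1<1/4$, the claim follows.

Let $\omega$ be the mean obtained for $I=\{1,\dots,d\}$ and $l=\lceil\log_2d\rceil$. From (3.12),

$$\omega^k=\kappa_ib\sum_{j=0}^{k-1}\omega^{k-1-j}g^j+g^k,\qquad\text{so}\qquad\|\partial_i\omega^k\|\le\frac{8d}n+2\cdot4^{-k}.$$

Choose $k=k(\eta)$ with $2\cdot4^{-k}\le\eta/4$. Then $\|\partial_i\omega^k\|\le\eta/2$.

Applying Lemma 2.4 another $k-1$ times, with tolerance $\eta/(4k)$, we obtain a mean $\rho$ with $\|\rho-\omega^k\|\le\eta/4$. It satisfies (3.11) with $r=2$. Its size is at most a constant depending on $X$ and $\varepsilon$ times $d^{1+2\log_2D}$. This proves the first assertion.

*Step 3. The spaces $L^r$.* Let $\rho$ be an $(E_d,\eta')$-ergodic mean given by Theorem 3.1. By (3.9), the operator of $\partial_i*\rho$ has norm at most $\eta'$ on $\ell^2(\mathbb Z^d)$. Its norm on $\ell^1$ and on $\ell^\infty$ is at most $2$. For small enough $\eta'=\eta'(\eta,r)$, the Riesz–Thorin theorem bounds its norm on $\ell^r$ by $\eta$. Fubini's theorem then gives (3.11) for $X=L^r$, and Step 1 applies. □

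Finally we return to Hilbert spaces and drop commutativity. For $d=1$ the computation below is the classical one for (1.1); see [23, Theorem 42]. Left reversibility allows us to run it on a tree of preimages.

**Theorem 3.4.** *Let $S$ be a left reversible semigroup, $E=\{t_1,\dots,t_d\}\subset S$, and $K$ a positive integer. There is a finite mean $\mu$ of size at most $1+d+\dots+d^{K-1}$ such that every nonexpansive semigroup $\varphi$ on a closed convex subset $C$ of a Hilbert space satisfies*

$$\sum_{i=1}^d\|T_{t_i}T_\mu x-T_\mu x\|^2\le\frac{4d}K\|x-p\|^2,\qquad x\in C,\ p\in\operatorname{Fix}(\varphi).$$

*In particular, $N(E,\varepsilon)\le(d+1)^{\lceil4d/\varepsilon^2\rceil}$ for every $\varepsilon>0$.*

*Proof.* We first choose elements $s_w\in S$, indexed by the words $w$ of length at most $K$ in the letters $1,\dots,d$, such that

$$t_is_{iw}=s_w\qquad\text{whenever }|w|<K. \tag{3.13}$$

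Start with any element for the empty word, and add the other words one at a time in order of length. To add $iw$, choose $u,v\in S$ with $s_wu=t_iv$. Multiply all elements already chosen by $u$ on the right, and put $s_{iw}=v$. The earlier relations are preserved and the new one holds.

Define

$$\mu=\frac1K\sum_{k=0}^{K-1}d^{-k}\sum_{|w|=k}\delta_{s_w}.$$

Put $x_w=T_{s_w}x$, $y=T_\mu x$ and $\sigma_k=d^{-k}\sum_{|w|=k}\|y-x_w\|^2$. Let $\mathbb E$ denote the average over words with the weights used in $\mu$. By (3.13), $x_w=T_{t_i}x_{iw}$. Hence (2.1) gives

$$\|T_{t_i}y-y\|^2+\mathbb E\|y-x_w\|^2=\mathbb E\|T_{t_i}y-x_w\|^2\le\mathbb E\|y-x_{iw}\|^2 .$$

Summing over $i$, we get

$$\sum_{i=1}^d\|T_{t_i}y-y\|^2\le\frac dK\sum_{k=0}^{K-1}(\sigma_{k+1}-\sigma_k)\le\frac dK\,\sigma_K .$$

The points $y$ and $x_w$ lie within distance $\|x-p\|$ of $p$, so $\sigma_K\le4\|x-p\|^2$. □

*Remark 3.5.* Three quantitative questions are not settled here. We do not know the exact dependence on $\varepsilon$ in (1.5) when $d<\varepsilon^{-2}$. We do not know the best exponent $\beta$ in Theorem 3.3. We also do not claim that the exponential bound in Theorem 3.4 is necessary.

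## 4. Some Applications

For two commuting mappings, [6, Corollary 4.1] averages over squares. The uniform mean on a cube with $N=n^d$ points has error at least $2N^{-1/d}$ in (1.4), as is seen by taking for $T_1$ the rotation through $\pi/n$ and for the other mappings the identity. The means of Theorem 3.1 remove $d$ from the exponent.

**Corollary 4.1.** *There is an absolute constant $c$ such that, for all $d,N\ge1$, some finite mean on $\mathbb N^d$ of size at most $N$ is $(E_d,\varepsilon)$-ergodic with*

$$\varepsilon=c\left(\sqrt{\frac{d\log(2N)}N}+N^{-1/4}\right).$$

*Proof.* Suppose that $c\ge1$ and that this $\varepsilon$ is at most $1$. Then $\log(2d/\varepsilon)\le2\log(2N)$, so the bound of Theorem 3.1 with $n=1$ is at most $c_1N(2c^{-2}+c^{-4})$. This is at most $N$ for large $c$. The case $\varepsilon>1$ is covered by doubling $c$, since every mean is $(E_d,2)$-ergodic. □

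Let $S$ now be countable and left reversible, and let $N_n\to\infty$ be arbitrary positive integers. Choose finite sets $A_n$ increasing to $S$ and numbers $\varepsilon_n\to0$, both sufficiently slowly. Theorem 3.4 provides finite means $\mu_n$ such that

$$\mu_n\text{ has size at most }N_n\text{ and is }(A_n,\varepsilon_n)\text{-ergodic}. \tag{4.1}$$

For finitely many initial $n$ we may take point masses and $\varepsilon_n=2$. These means satisfy (1.3) for every $\varphi$.

This applies, for example, to the positive braid semigroups on at least three strands, which are left and right reversible but not amenable. Given (1.3), the proof of the next corollary follows the lines of [6].

**Corollary 4.2.** *Let $S$ be countable and left reversible, let $\{\mu_n\}$ satisfy (4.1), and let $\varphi$ be a nonexpansive semigroup on $H$ with $\operatorname{Fix}(\varphi)\neq\emptyset$. Let $f$ be a contraction with coefficient $\alpha\in(0,1)$. Let $F$ be $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive in the sense of [6], where $\delta,\lambda\in(0,1)$ and $\delta+\lambda>1$. Suppose that*

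$$0<\gamma<\frac{1-\sqrt{(1-\delta)/\lambda}}{\alpha},\qquad\alpha_n\in(0,1),\qquad\alpha_n\to0,\qquad\sum_n\alpha_n=\infty .$$

*Then every sequence generated by (1.2) converges strongly to the unique $x^*\in\operatorname{Fix}(\varphi)$ such that*

$$\langle(F-\gamma f)x^*,z-x^*\rangle\ge0,\qquad z\in\operatorname{Fix}(\varphi). \tag{4.2}$$

*Proof.* Put $\kappa=\sqrt{(1-\delta)/\lambda}$ and $b=1-\kappa-\gamma\alpha>0$. By [6, Lemma 2.7], $I-aF$ has Lipschitz constant at most $1-a(1-\kappa)$ for $0<a\le1$. Hence $P_{\operatorname{Fix}(\varphi)}(I-F+\gamma f)$ is a contraction, and its fixed point $x^*$ is the unique solution of (4.2).

Let $w=\gamma f(x^*)-Fx^*$. Since $T_{\mu_n}$ is nonexpansive and fixes $x^*$,

$$\|x_{n+1}-x^*-\alpha_nw\|\le(1-b\alpha_n)\|x_n-x^*\| .$$

It follows that $\{x_n\}$ is bounded and that

$$\|x_{n+1}-x^*\|^2\le(1-b\alpha_n)\|x_n-x^*\|^2+2\alpha_n\langle w,x_{n+1}-x^*\rangle. \tag{4.3}$$

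By (1.2), $x_{n+1}-T_{\mu_n}x_n\to0$. Then (1.3) gives $\|T_tx_n-x_n\|\to0$ for every $t\in S$. By the demiclosedness principle, all weak cluster points of $\{x_n\}$ belong to $\operatorname{Fix}(\varphi)$. Thus $\limsup\langle w,x_n-x^*\rangle\le0$ by (4.2).

Given $\eta>0$, the last term of (4.3) is therefore eventually at most $b\alpha_n\eta$. Since $\sum\alpha_n=\infty$, we conclude that $\limsup\|x_n-x^*\|^2\le\eta$. □

Our last corollary is a mean ergodic theorem of Baillon–Rodé type that uses no invariant mean. The uniqueness argument in its proof is classical; compare [14].

**Corollary 4.3.** *Let $S$ be a countable semigroup that is left and right reversible, and let $N_n\to\infty$ be positive integers. There are finite means $\nu_n$ of size at most $N_n$ with the following property. For every nonexpansive semigroup $\varphi$ on a closed convex subset $C$ of a Hilbert space with $\operatorname{Fix}(\varphi)\ne\emptyset$, and every $x\in C$, the sequence $T_{\nu_n}x$ converges weakly to a point of $\operatorname{Fix}(\varphi)$.*

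*Proof.* Take $\mu_n$ as in (4.1). By right reversibility, choose $r_n\in\bigcap_{t\in A_n}St$, and put $\nu_n=\mu_n*\delta_{r_n}$. Then $T_{\nu_n}x=T_{\mu_n}T_{r_n}x$. By (1.3) and demiclosedness, every weak cluster point of this bounded sequence is a common fixed point.

Let $p\in\operatorname{Fix}(\varphi)$. For each $t\in S$, the atoms of $\nu_n$ eventually lie in $St$. Hence $\|T_sx-p\|$ tends to $\inf_{t\in S}\|T_tx-p\|$ as $n\to\infty$, uniformly over the atoms $s$ of $\nu_n$.

Apply this to two weak cluster points $p$ and $p'$, and subtract the squared distances. We find that $\langle T_{\nu_n}x,p-p'\rangle$ converges. Therefore $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, and so $p=p'$. □
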